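# Covariate-triggered visits and the limits of model identification in longitudinal time-varying nonparametric models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu, You and Lian proposed a procedure for deciding whether the mean $\mu(t,Z(t))$ of a longitudinal response depends on time. We determine how many subjects are needed to detect a time effect of $L_2$ size $\rho$ when the visit times can be chosen but the covariate cannot be controlled. The mean has Hölder smoothness $a$ in time and $b$ in the covariate, the number of visits is bounded, and the errors follow a Gaussian modified Cholesky model. Under homogeneity and growth conditions on the covariate paths, the answer has exact order $\rho^{-2}Q(\rho)^{-1/2}$. Here $Q(\rho)$ is the mean volume of the $\rho^{1/b}$-neighborhood of a piece of path of duration $\rho^{1/a}$. The lower bound allows designs that see every path in advance and adapt to the responses. It is attained with one prospectively triggered visit per subject. For $a=b=2$ and a scalar Brownian covariate, the smallest detectable effect has order $n^{-8/17}$, whereas independently scheduled visits cannot improve on $n^{-2/5}$. In this case, order $\ln n$ covariate readings per subject are necessary and sufficient for the optimal rate.

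**AMS classifications:** primary 62G10; secondary 62C20, 62L05, 60G17

**Key words and phrases:** Longitudinal data; Minimax lower bound; Model identification; Time-varying; Triggered sampling; Wiener sausage.

## 1 Introduction

In many longitudinal studies the covariate is cheap to follow and the response is expensive to measure. A wearable device may record the covariate continuously, while each response requires a specimen or a clinic visit. The investigator cannot set the covariate, but can wait until it takes a useful value.

A flexible model for such data, considered by Jiang and Wang [9], is

$$Y(t)=\mu(t,Z(t))+\varepsilon(t). \tag{1}$$

A basic question about (1) is whether it reduces to $\mu(t,z)=g(z)$. Vogt [19] gave a test for dense time series. Liu, You and Lian [11] treated sparse longitudinal data, described the within-subject correlation by the modified Cholesky decomposition [16], and proposed a shrinkage rule for choosing between the two models. Their selection consistency theorem concerns a fixed $\mu$ and independently sampled subjects. It leaves open how weak a time effect can be identified, and what the choice of visits can contribute.

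Much is known for passive sampling. For $s$-smooth functions of $p+1$ variables, the classical separation rate is $n^{-2s/(4s+p+1)}$; see Ingster and Sapatinas [8], and Lundborg et al. [12] for significance testing. Mostafaiy and Dawood [13] obtained the univariate version of this rate for sparse longitudinal data. Patilea and Saidi [15] tested constancy in time under independent visit times. Wiens [20] and Bischoff and Miller [4] studied designs for lack-of-fit tests in which all regressors are controlled.

The closest results that we know concern discrete distributions. Levi, Ron and Rubinfeld [10] and Diakonikolas and Kane [6] showed that equality of many distributions is easier to test if one may choose which distribution to sample. In (1), this corresponds to choosing $t$ and accepting whatever $Z(t)$ turns out to be. The value of shared randomness in testing is also known [1], and sampling at level crossings is familiar in control [3]. These works do not address the constraint in (1), where each subject can be observed anywhere on its own random curve $\{(t,Z_i(t))\}$ and nowhere else.

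We make two contributions. First, under homogeneity and growth conditions on the paths and with Gaussian errors, we find the order of the optimal sample size over all designs with boundedly many visits. It is determined by the volume swept out by the covariate. For fractional Brownian covariates in $\mathbb R^p$ with index $H\ne1/p$, the separation rate is

$$n^{-2s/(4s+\kappa)},\qquad \kappa=p+1-\dim(\text{graph of }Z),$$

provided that $4s>\kappa$. Thus the dimension in the classical rate is replaced by a fractal codimension, and rougher covariates make identification easier. Second, for a scalar Brownian covariate, we determine how much monitoring this requires. The required sample size falls geometrically with the number of adaptively timed readings, until it reaches the limit set by the path.

Section 2 gives the lower bounds and Section 3 constructs designs that attain them. Section 4 evaluates the rates for specific covariates, and Section 5 discusses limitations. All proofs are in the Appendix.

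## 2 Limits of identification

### 2.1 Model and visit designs

Subject $i\in\{1,\ldots,n\}$ has a covariate path $Z_i:[0,1]\to\mathbb R^p$ and is visited at most $m$ times, at $t_{i1}\le t_{i2}\le\cdots$. The number $m\ge1$ is fixed. With $Z_{ij}=Z_i(t_{ij})$, the responses are

$$Y_{ij}=\mu(t_{ij},Z_{ij})+\varepsilon_{ij},\qquad \varepsilon_{ij}=\sum_{l<j}\phi^{(i)}_{jl}\varepsilon_{il}+e_{ij}. \tag{2}$$

A *design* chooses the visits one after another. The subject and time of each visit may depend on an independent random seed, on all $n$ complete paths, and on all responses obtained so far. Let $\mathcal D$ be the class of all designs. A *selection rule* uses the seed, paths and responses to choose between the two models.

Fix $a,b,R>0$. Let $\mathcal H$ consist of the continuous functions $\mu$ on $[0,1]\times\mathbb R^p$ with $|\mu|\le R$ that are $a$-Hölder in $t$ and $b$-Hölder in each coordinate of $z$, the other variables being fixed. Here $s$-Hölder means that the derivative of order $\lceil s\rceil-1$ satisfies a Hölder condition with exponent $s-\lceil s\rceil+1$ and constant $R$. The setting of [11] corresponds to $p=1$ and $a=b=2$.

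We measure the time effect on the unit cube by

$$\Delta^2(\mu)=\inf_g\int_{[0,1]^{p+1}}\{\mu(t,z)-g(z)\}^2\,dt\,dz=\frac12\int_{[0,1]^{p+2}}\{\mu(t,z)-\mu(t',z)\}^2\,dt\,dt'\,dz .$$

The *total error at $\rho$* of a design and a selection rule is

$$\sup_{\mu\in\mathcal H:\ \mu=g(z)}\Pr_\mu(\text{select time-varying})+\sup_{\mu\in\mathcal H:\ \Delta(\mu)\ge\rho}\Pr_\mu(\text{select time-invariant}).$$

Fix $\alpha\in(0,1)$. For $\mathcal D'\subset\mathcal D$, let $n^*(\rho,\mathcal D')$ be the least $n$ for which some design in $\mathcal D'$ and some rule have total error at most $\alpha$.

For a closed interval $I\subset[0,1]$, the volume of the *sausage* of radius $v$ around $Z(I)$ is

$$S(I,v)=\operatorname{vol}\{z\in\mathbb R^p:\min_{t\in I}|z-Z(t)|_\infty\le v\}.$$

Define

$$q(u,v)=\sup_{|I|\le u}\mathrm E\,S(I,v),\qquad Q(\rho)=q(\rho^{1/a},\rho^{1/b}).$$

We use the following conditions, in which $\gamma$ and $C_0$ are positive constants.

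**Assumption 1:** The $Z_i$ are independent copies of a process $Z$ with continuous paths, and $q(1,1)<\infty$.

**Assumption 2:** The $e_{ij}$ are iid with mean zero and variance $\sigma^2\in(0,\infty)$, and are independent of the paths and the seed. The $\phi^{(i)}_{jl}$ are uniformly bounded functions of $(t_{ik},Z_{ik})_{k\le j}$.

**Assumption 3:** $Q(\rho)\ge\rho^{4-\gamma}/C_0$ for $\rho\in(0,1]$.

**Assumption 4:** $Q(\lambda\rho)\le C_0\lambda^\gamma Q(\rho)$ for $\lambda,\rho\in(0,1]$.

**Assumption 5:** For every closed interval $I\subset[0,1]$ of length $u>0$ and every closed cube $J\subset[0,1]^p$ of side $v>0$,

$$\Pr\{Z(I)\cap J\neq\emptyset,\ S(I,v)\le C_0q(u,v)\}\ge q(u,v)/C_0 .$$

**Remark 1.** Assumption 2 contains the Cholesky regression of [11] with bounded regressors. Since $Q(\rho)\ge\rho^{p/b}$, Assumption 3 is automatic when $b>p/4$. Assumptions 3 and 4 both hold if $Q(\rho)\asymp\rho^\nu$ with $0<\nu<4$. Assumption 5 says that the path is about equally mobile throughout the region of interest.

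Below, $c$ and $C$ are positive constants that may depend on $\alpha$, the fixed model parameters and the law of $Z$. They do not depend on $\rho$, $n$, $\mu$ or the design.

### 2.2 A lower bound for every design

**Theorem 1.** *Under Assumptions 1–3 with Gaussian $e_{ij}$, for all sufficiently small $\rho$,*

$$n^*(\rho,\mathcal D)\ge c\,\rho^{-2}Q(\rho)^{-1/2}.$$

*This holds even if the law of $Z$, the variance $\sigma^2$ and the functions $\phi^{(i)}_{jl}$ are known.*

The proof shows that evidence for an effect of unknown local sign comes from pairs of visits that fall close together in the $(t,z)$ domain. The sausage volume limits how many such pairs a design can create.

### 2.3 Lower bounds for conventional designs

Two smaller classes serve as benchmarks. In the class $\mathcal D_{\rm ind}$ of *uncoordinated* designs, the visits of a subject depend only on that subject's path, responses and independent private seed. The visit rule may vary between subjects. This class contains the independent visit times of [11] and all deterministic schedules.

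In the class $\mathcal D^{\rm pre}_F$ of *prescheduled* designs, subjects are followed one at a time. Before a subject enters, $F$ candidate times are fixed using the seed and the earlier subjects' data. The visits are then chosen among these times, with the subject's own data also available. Designs that ignore the subject's own data correspond to $F=m$.

**Theorem 2.** *Let Assumptions 1 and 2 hold with Gaussian $e_{ij}$, and let $\rho$ be sufficiently small.*

*(i) If $1/a+p/b\le4$, then $n^*(\rho,\mathcal D_{\rm ind})\ge c\,\rho^{-2-1/(2a)-p/(2b)}$.*

*(ii) If $p/b\le4$ and the densities of $Z(t)$ are uniformly bounded, then $n^*(\rho,\mathcal D^{\rm pre}_F)\ge c\,F^{-1/2}\rho^{-2-p/(2b)}$, uniformly in $F\ge1$.*

## 3 Model identification

### 3.1 A triggered design and its selection rule

At *resolution* $h\in(0,1]$, put $u=1/\lceil h^{-1/a}\rceil$ and $v=1/\lceil h^{-1/b}\rceil$. Divide $[0,1]^{p+1}$ into cells of length $u$ in time and side $v$ in the covariate. The constants $c_2,c_4,C_2,C_3$ in the following construction are fixed in the Appendix.

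*Step 1: probes.* Fix an integer $d\ge\max(a,b)$. Divide each cell into $d^{p+1}$ congruent boxes. At the center of each, place a closed box of length $\eta u$ and side $\eta v$, called a *pad*. Here $1/\eta>d$ is a large fixed integer.

A *probe* is a triple $(t,t',z)$. The cells containing $(t,z)$ and $(t',z)$ supply it with $K=2d^{p+1}$ pads, listed in a fixed order as $I_k\times J_k(z)$, $k=1,\ldots,K$. The intervals $I_k$ depend only on $(t,t')$. For any choice of one point $x_k$ in each pad, polynomial interpolation gives weights $w_k$, not depending on $\mu$, such that

$$\sum_k|w_k|\le C,\qquad \Big|\sum_kw_k\mu(x_k)-\{\mu(t,z)-\mu(t',z)\}\Big|\le Ch\quad(\mu\in\mathcal H). \tag{3}$$

A *panel* consists of $L=\lceil c_2/Q(h)\rceil$ probes $(t,t',z_l)$ that share the same two times. The variables $t,t',z_1,\ldots,z_L$ are independent and uniform. Write $D_l=\mu(t,z_l)-\mu(t',z_l)$.

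*Step 2: visits.* Put $M=\lceil h^{-2}Q(h)^{1/2}\rceil$. One *run* of a panel uses $\lceil C_2M/Q(h)\rceil$ new subjects of each type $k\in\{1,\ldots,K\}$. A subject of type $k$ is visited at the first time in $I_k$ at which its covariate lies in $\bigcup_lJ_k(z_l)$, if there is such a time. The visit is credited to the probe whose pad was reached, with ties going to the smallest index.

*Step 3: the statistic.* A probe is *complete* if it is credited with at least $2M$ visits of every type. Arrange the first $2M$ visits of each type into $2M$ sets, each containing one visit of every type, and compute $\sum_kw_kY_k$ for each set. Let $\widehat D_l$ and $\widehat D'_l$ be the averages over the first and last $M$ sets. The run raises an *alarm* if

$$T=\frac1L\sum_{l\ \rm complete}\widehat D_l\widehat D'_l>C_3h^2 .$$

*Step 4: combining resolutions.* A single panel may miss an effect confined to a small region. We therefore use $h_j=2^jh_0$ for $j=0,\ldots,j_*$, where $h_0=c_4\rho$ and $1/2<h_{j_*}\le1$. At resolution $h_j$, draw $N_j=4^j(j+1)^2$ independent panels and run each of them

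$$r_j=\lceil8\ln\{4N_j(j+1)^2/\alpha\}\rceil$$

times. Select the time-varying model if some panel raises an alarm in more than half of its runs.

This allocation adapts Levin's work investment strategy; see [7]. Here the panels change with the resolution and their probes compete for subjects, so a separate argument is needed (Lemma 4).

**Theorem 3.** *(Optimal identification) Under Assumptions 1–5, for all sufficiently small $\rho$, this procedure has total error at most $\alpha$ and uses at most $C\rho^{-2}Q(\rho)^{-1/2}$ subjects. If in addition the $e_{ij}$ are Gaussian, then*

$$n^*(\rho,\mathcal D)\asymp\rho^{-2}Q(\rho)^{-1/2}.$$

**Remark 2.** The procedure visits each subject at most once, at a stopping time of that subject's covariate. Subjects can be followed in parallel, and those never visited are included in the count. Hence, under the conditions of the last assertion, advance knowledge of the paths, adaptation to responses and use of the Cholesky structure together improve the sample size by at most a constant factor.

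### 3.2 The number of covariate readings

Suppose now that the covariate cannot be followed continuously. In the class $\mathcal D_F$, subjects are followed one at a time, and each covariate is read at most $F$ times in chronological order. Each reading time may depend on the seed and on all earlier readings and responses. A response may be measured only at a reading, and this decision may use the value just read. There are still at most $m$ responses per subject.

From now on, $Z=Z^0+W$, where the random intercept $Z^0$ is independent of the continuous process $W$ and has a bounded, continuous, positive density on $\mathbb R^p$.

**Theorem 4.** *(Cost of monitoring) Let $p=1$, let $W$ be standard Brownian motion, and let $1/4<b<2a$. Suppose that Assumptions 1 and 2 hold with Gaussian $e_{ij}$. There are absolute constants $1<\lambda_1\le\lambda_2$ such that, for all sufficiently small $\rho$ and uniformly in $F\ge1$,*

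$$c\rho^{-2}\{\rho^{-1/(4a)}+\lambda_2^{-F}\rho^{-1/(2b)}\}\le n^*(\rho,\mathcal D_F)\le C\rho^{-2}\{\rho^{-1/(4a)}+\lambda_1^{-F}\rho^{-1/(2b)}\}.$$

**Remark 3.** The first term is the order of $n^*(\rho,\mathcal D)$. It is attained once $F\ge C\ln(1/\rho)$. If $F=o\{\ln(1/\rho)\}$, the exponent of the sample size is the same as with a single reading. Adaptive timing is essential: by Theorem 2(ii), prescheduled readings can attain the optimal order only if $F\ge c\rho^{1/(2a)-1/b}$, which grows polynomially.

## 4 Examples

The following criterion makes Assumption 5 easy to check.

**Proposition 1.** *Let $Z=Z^0+W$ as above satisfy Assumption 1. Suppose that, for some $c>0$, $\Pr\{S(I,v)\ge cq(|I|,v)\}\ge c$ for all $I$ and all $v\in(0,1]$. Then Assumption 5 holds.*

Throughout this section, Assumption 2 holds with Gaussian innovations.

**Example 4.1** For a baseline covariate, such as body mass index in the hormone study of [11], $W=0$ and $q(u,v)=(2v)^p$. If $b>p/4$, then $n^*(\rho,\mathcal D)\asymp\rho^{-2-p/(2b)}$.

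**Example 4.2** Let $p=1$, so that $S(I,v)=2v+\operatorname{osc}_IW$, where $\operatorname{osc}_IW=\max_IW-\min_IW$. Suppose that, for some $H\in(0,1]$ and all $I$,

$$\mathrm E\operatorname{osc}_IW\le C|I|^H,\qquad\Pr(\operatorname{osc}_IW\ge c|I|^H)\ge c.$$

This covers a nonzero integrable random slope ($H=1$), Brownian and Ornstein–Uhlenbeck processes ($H=1/2$), and fractional Brownian motion of index $H$. Then $q(u,v)\asymp v+u^H$ and Proposition 1 applies. Provided that $\nu=\min(1/b,H/a)<4$,

$$n^*(\rho,\mathcal D)\asymp\rho^{-2-\nu/2}.$$

In particular, when $H<4a$, the exponent is the same for every $b\in(0,a/H]$. In this range, lower smoothness of the mean in the covariate does not change the rate.

**Example 4.3** Let the $p$ coordinates of $W$ be independent fractional Brownian motions of index $H\in(0,1)$. The graph of $Z$ almost surely has Hausdorff dimension $\min\{1/H,1+(1-H)p\}$ [2]. Its codimension in $\mathbb R^{p+1}$ is therefore

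$$\kappa=\max(Hp,\ p+1-1/H).$$

**Theorem 5.** *In Example 4.3, let $a=b=s>\kappa/4$. If $Hp\ne1$, then as $\rho\to0$,*

$$n^*(\rho,\mathcal D)\asymp\rho^{-2-\kappa/(2s)}.$$

*For planar Brownian motion, that is, $p=2$ and $H=1/2$,*

$$n^*(\rho,\mathcal D)\asymp\rho^{-2-1/(2s)}\{\ln(1/\rho)\}^{1/2}.$$

Since $\kappa<p$, these sample sizes are polynomially smaller than both lower bounds of Theorem 2, when those apply and $F$ is bounded. Table 1 collects the results for the setting of [11].

**Table 1:** Orders of magnitude for $p=1$ and $a=b=2$. The first row is a lower bound, and the others are exact orders.

| Designs allowed | Covariate | Subjects needed | Smallest detectable $\Delta$ |
|---|---|---|---|
| Uncoordinated | Any satisfying Assumption 1 | $\rho^{-5/2}$ | $n^{-2/5}$ |
| All | Baseline or random slope | $\rho^{-9/4}$ | $n^{-4/9}$ |
| Boundedly many readings | Brownian | $\rho^{-9/4}$ | $n^{-4/9}$ |
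| All, or $C\ln(1/\rho)$ readings | Brownian | $\rho^{-17/8}$ | $n^{-8/17}$ |
| All | Fractional Brownian | $\rho^{-2-H/4}$ | $n^{-4/(8+H)}$ |

## 5 Concluding remarks

When the visits can be designed, the difficulty of model identification in (1) depends on how the covariate moves, which is not captured by the marginal density of $(t,Z(t))$. Global estimation behaves differently. For isotropic Hölder classes with independent Gaussian errors, even a free adaptive choice of all regressors does not improve the minimax $L_2$ rate [5].

Several restrictions should be kept in mind. The procedure is tuned using $\rho$, the model constants and the order of $Q$, and its numerical constants have not been optimized. It requires covariate readings without error, and errors that remain centered given the paths. The constants $\lambda_1$ and $\lambda_2$ are not shown to coincide, so Theorem 4 locates the monitoring threshold only up to a constant factor. The critical case $Hp=1$ is treated only for planar Brownian motion.

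## Appendix. Proof of the main results

The function $q$ is nondecreasing in both arguments. Splitting an interval into $k$ pieces and a cube into $k^p$ cubes gives

$$q(u,v)\le k^{p+1}q(u/k,v/k),\qquad k=1,2,\ldots \tag{4}$$

In particular, multiplying $\rho$ by a fixed constant changes $Q(\rho)$ by at most a constant factor.

For a cell $B$, let $n_B$ be the number of visits with $(t_{ij},Z_{ij})$ in its interior. Write $\mathrm E_0$ for expectation under $\mu=0$. The first lemma applies the classical random-sign prior of nonparametric testing (see [8]) to adaptive designs with errors (2).

**Lemma 1.** *Let Assumptions 1 and 2 hold with Gaussian $e_{ij}$. There are constants $c_1,C_1>0$ with the following property. For any design, any $h\in(0,1]$ and any nonrandom set $\mathcal C$ containing at least half of the cells, every rule has total error at $\rho=c_1h$ at least*

$$1-C_1\Big(h^4\,\mathrm E_0\sum_{B\in\mathcal C}n_B^2\Big)^{1/2}.$$

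**Proof.** We first reduce to independent errors. The first $j$ visits of subject $i$ determine a unit lower triangular matrix $\Phi$ with subdiagonal entries $-\phi^{(i)}_{kl}$, and hence a matrix $\Sigma_{i,j}=\sigma^2\Phi^{-1}\Phi^{-\top}$. The matrix $\Sigma_{i,j-1}$ is its leading block. Since $\|\Phi\|\le C$, there is a fixed $\tau>0$ with $\Sigma_{i,j}\succeq2\tau^2\mathbf I$.

Consider the experiment in which a visit returns $\mu(t_{ij},Z_{ij})+\tau\xi_{ij}$, with independent standard normal $\xi_{ij}$. At that visit, draw $\varepsilon'_{ij}$ from the conditional law of the last coordinate of $\mathcal N(0,\Sigma_{i,j}-\tau^2\mathbf I)$, given $\varepsilon'_{i1},\ldots,\varepsilon'_{i,j-1}$. Add it to the returned value and pass the sum to the design.

Given the seed and paths, the visits are functions of the earlier sums. Multiplying the successive conditional densities shows that the sums $y$ and the added errors have joint density

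$$\prod_i\varphi(\varepsilon'_i;\Sigma_i-\tau^2\mathbf I)\,\varphi(y_i-\mu_i-\varepsilon'_i;\tau^2\mathbf I).$$

Here $\varphi(\cdot\,;\Sigma)$ is the centered normal density, and the final matrices $\Sigma_i$ and mean vectors $\mu_i$ depend on $(y,\varepsilon')$ only through $y$. Integrating out $\varepsilon'$ gives $\prod_i\varphi(y_i-\mu_i;\Sigma_i)$, which is the density under (2). It therefore suffices to prove the bound in this experiment with $\varepsilon'$ also revealed.

Fix a nonzero smooth $\psi$ supported in the open unit cube, with $|\psi|\le1$ and $\int\psi(t,z)\,dt=0$ for all $z$. Let $\psi_B$ be its affine transport to $B$, and put

$$\mu_\zeta=ch\sum_{B\in\mathcal C}\zeta_B\psi_B,\qquad\zeta_B\in\{-1,1\}.$$

For small $c$, all these functions belong to $\mathcal H$, and $\Delta(\mu_\zeta)=\|\mu_\zeta\|_2\ge c_1h$.

List the visited points as $x_1,x_2,\ldots$ in the order chosen. Let $\theta=ch/\tau$, $U_B=\sum_k\psi_B(x_k)\xi_k$ and $V_B=\sum_k\psi_B^2(x_k)\le n_B$. Under $\mu=0$, the likelihood ratio of the uniform mixture $\bar P$ over $\zeta$ to the null law $P_0$ equals

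$$\prod_{B\in\mathcal C}\cosh(\theta U_B)\exp(-\theta^2V_B/2).$$

Each $x_k$ is chosen before $\xi_k$ is drawn. Hence the partial-sum versions of $U_B^2-V_B$ and $U_B^4-6U_B^2V_B+3V_B^2$ are martingales, over at most $mn$ steps. It follows that $\mathrm E_0U_B^2=\mathrm E_0V_B$ and, by the Cauchy–Schwarz inequality, that $\mathrm E_0U_B^4\le36\,\mathrm E_0V_B^2$. Since $\ln\cosh x\ge x^2/2-x^4/12$,

$$\mathrm{KL}(P_0,\bar P)=\sum_{B\in\mathcal C}\mathrm E_0\{\theta^2V_B/2-\ln\cosh(\theta U_B)\}\le3\theta^4\,\mathrm E_0\sum_{B\in\mathcal C}n_B^2 .$$

Pinsker's inequality completes the proof. □

**Proof of Theorem 1.** Take $h=\rho/c_1$ and fix a time interval $I$ of the grid. Every grid cube $J$ met by $Z(I)$ lies in the sausage of radius $v$, so

$$\sum_J\Pr\{Z(I)\cap J\ne\emptyset\}\le v^{-p}Q(h).$$

There are $v^{-p}$ cubes. Thus at least half of the cells are met by the graph of $Z$ with probability at most $2Q(h)$. Let $\mathcal C$ be the set of these cells.

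The number $M_B$ of subjects whose graphs meet $B\in\mathcal C$ is binomial, and $\mathrm Ee^{M_B}\le e^{4nQ(h)}$. By Jensen's inequality,

$$\mathrm E\max_{B\in\mathcal C}M_B\le\ln|\mathcal C|+4nQ(h).$$

Every design satisfies $n_B\le mM_B$ and $\sum_Bn_B\le mn$. Using (4), we obtain

$$h^4\,\mathrm E_0\sum_{B\in\mathcal C}n_B^2\le C\{\rho^4n^2Q(\rho)+\rho^4n\ln(e/\rho)\}.$$

If $n\le\epsilon\rho^{-2}Q(\rho)^{-1/2}$, Assumption 3 bounds the right side by $C\{\epsilon^2+\epsilon\rho^{\gamma/2}\ln(e/\rho)\}$. For small fixed $\epsilon$, Lemma 1 gives total error greater than $\alpha$. □

**Proof of Theorem 2.** Again take $h=\rho/c_1$.

(i) Let $\mathcal C$ consist of the cells with $\mathrm E_0n_B\le2mn\,uv^p$. These are at least half of all cells. The contributions $n_{iB}$ of different subjects are independent, and $\sum_Bn_{iB}^2\le m^2$. Therefore

$$\mathrm E_0\sum_{B\in\mathcal C}n_B^2\le\sum_{B\in\mathcal C}(\mathrm E_0n_B)^2+m^2n\le2m^2n^2uv^p+m^2n.$$

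If $n\le\epsilon\rho^{-2-1/(2a)-p/(2b)}$, then $n\le\epsilon\rho^{-4}$, and $h^4$ times this bound is at most $C(\epsilon^2+\epsilon)$. Apply Lemma 1.

(ii) Let $\mathcal F_i$ be generated by the seed and the paths and responses of the first $i$ subjects. Let $\mathbf n_i$ be the vector, indexed by grid cubes $J$, that counts the visits of subject $i$ with covariate in the interior of $J$. Its entries sum to at most $m$.

Suppose that $\|\mathrm E_0(\mathbf n_i\mid\mathcal F_{i-1})\|_2^2\le\beta$ for all $i$. Splitting $\sum_i\mathbf n_i$ into its predictable and martingale parts gives

$$\mathrm E_0\sum_Bn_B^2\le\mathrm E_0\Big\|\sum_i\mathbf n_i\Big\|_2^2\le2n^2\beta+2m^2n. \tag{5}$$

For a prescheduled design, each entry of the conditional mean is at most $CFv^p$, and the entries sum to at most $m$. So we may take $\beta=CFv^p$. Conclude as in (i), with $\mathcal C$ the set of all cells. □

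**Proof of (3).** Rescale a cell to the unit cube. The pad centers form a tensor grid, on which interpolation by polynomials of degree less than $d$ in each variable is uniquely solvable. By continuity, for small $\eta$ the same holds for any choice of one point in each pad, with uniformly bounded Lagrange basis functions.

Let $\Pi_0,\ldots,\Pi_p$ be the univariate interpolation operators on the tensor grid. They are bounded in the supremum norm, and

$$\mathrm{Id}-\Pi_0\cdots\Pi_p=\sum_{k=0}^p\Pi_0\cdots\Pi_{k-1}(\mathrm{Id}-\Pi_k).$$

Taylor's theorem in each variable now shows that $\mu$ is within $C(u^a+v^b)\le Ch$ of such a polynomial on the cell. Interpolation at the chosen points reproduces that polynomial, so its error is at most $Ch$. Subtracting the interpolation formulas at $(t,z)$ and $(t',z)$ gives (3). □

Given a panel, call probe $l$ *exposed* if, for every $k$, a subject of type $k$ is credited to $l$ with probability at least $c_3Q(h)$. This is a property of the panel and is used only in the analysis.

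**Lemma 2.** *Under Assumptions 1 and 5, the constants $c_2,c_3>0$ can be chosen so that, for every $h$ and $l$,*

$$\Pr(l\text{ is exposed}\mid t,t',z_l)\ge1/2. \tag{6}$$

**Proof.** Fix $t,t',z_l$ and $k$. Put $q'=q(\eta u,\eta v)$, so that $cQ(h)\le q'\le Q(h)$ by (4). By Assumption 5, the event

$$E_k=\{Z(I_k)\cap J_k(z_l)\ne\emptyset,\ S(I_k,\eta v)\le C_0q'\}$$

has probability at least $q'/C_0$. It does not involve the other probes.

For uniform $z$, the cube $J_k(z)$ is uniform over $v^{-p}$ disjoint cubes of side $\eta v$. On $E_k$, the set $Z(I_k)$ meets at most $C_0Q(h)(\eta v)^{-p}$ of them. There are at most $c_2/Q(h)$ other probes. Hence, given $E_k$, the probability that $Z(I_k)$ meets one of their cubes is at most $C_0c_2\eta^{-p}$. Choose $c_2$ to make this at most $1/(4K)$.

Now condition also on the other probes. By Markov's inequality, the resulting conditional probability is at most $1/2$, except on a set of panels of probability at most $1/(2K)$. Off that set, a subject of type $k$ is credited to $l$ with probability at least $q'/(2C_0)\ge c_3Q(h)$. A union bound over $k$ proves (6). □

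Call a panel *strong* if

$$G^*=\frac1L\sum_{l\ \rm exposed}D_l^2\ge C_4h^2.$$

**Lemma 3.** *Under Assumptions 1–3, the constants $C_2,C_3$ and $C_4\ge16R^2$ can be chosen so that, conditionally on the panel, a run raises an alarm with probability at most $1/4$ if $\mu$ is time-invariant, and at least $3/4$ if the panel is strong. A run uses at most $Ch^{-2}Q(h)^{-1/2}$ subjects.*

**Proof.** Since $ch^4\le Q(h)\le C$, we have $M\asymp h^{-2}Q(h)^{1/2}$. This gives the number of subjects, together with

$$LM^2\ge ch^{-4},\qquad LM\ge ch^{-2}.$$

Condition on the panel and paths, and put $G=L^{-1}\sum_{l\ \rm complete}D_l^2$. The variables $\widehat D_l,\widehat D'_l$ use disjoint sets of subjects and are therefore independent. By (3), each has bias at most $Ch$ and variance at most $C/M$. Consequently,

$$G/2-Ch^2\le\mathrm ET\le2G+Ch^2,$$

$$\operatorname{var}T\le\frac{C}{L^2}\sum_{l\ \rm complete}\Big(\frac1{M^2}+\frac{D_l^2+h^2}{M}\Big)\le Ch^2(G+h^2).$$

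By Chebyshev's inequality, we can choose $C_3$ so that the alarm probability is at most $1/4$ when $G=0$. We can then choose $C_4\ge16R^2$ so that it is at least $7/8$ whenever $G\ge C_4h^2/2$.

Now condition only on the panel, and take $C_2=64K/c_3$. The number of visits of a given type credited to an exposed probe is binomial with mean at least $64KM$. By Chebyshev's inequality it is below $2M$ with probability at most $1/(16K)$. Thus each exposed probe is incomplete with probability at most $1/16$.

The incomplete probes therefore contribute at most $G^*/16$ to $G^*$ in expectation. Markov's inequality gives $\Pr(G<G^*/2)\le1/8$, which proves the assertion for strong panels. □

**Lemma 4.** *Suppose that (6) holds at every resolution. Let $\pi_j$ be the probability that a panel at resolution $h_j$ is strong. For every $\mu\in\mathcal H$,*

$$\Delta^2(\mu)\le C\Big(h_0^2+\sum_{j=0}^{j_*}h_j^2\pi_j\Big).$$

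**Proof.** Fix $(t,t')$, and let $\tilde\pi_j$ be the probability that a panel with these times is strong. Put $X=\{\mu(t,z)-\mu(t',z)\}^2$ with $z$ uniform. Let $L_j$ be the panel size at resolution $h_j$; it is nonincreasing in $j$. Define

$$y_j=C_4h_j^2L_j,\qquad A_j=L_j\,\mathrm E\min(X/y_j,1),\qquad B_j=L_j\Pr(X\ge y_j)\le A_j.$$

We claim that

$$\tilde\pi_j\ge1/20\ \text{ if }A_j\ge4,\qquad\tilde\pi_j\ge B_j/20\ \text{ if }A_j<4. \tag{7}$$

Let $V=\sum_{l\ \rm exposed}\min(D_l^2/y_j,1)$. The panel is strong if $V\ge1$. By (6), $\mathrm EV\ge A_j/2$. Dropping the restriction to exposed probes leaves a sum of independent variables in $[0,1]$, so $\mathrm EV^2\le A_j+A_j^2$. If $A_j\ge4$, the Paley–Zygmund inequality yields

$$\Pr(V\ge1)\ge\Pr(V\ge\mathrm EV/2)\ge\frac{A_j^2}{16(A_j+A_j^2)}\ge\frac1{20}.$$

Next let $V'$ count the exposed probes with $D_l^2\ge y_j$. In the same way, $\mathrm EV'\ge B_j/2$ and $\mathrm EV'^2\le B_j+B_j^2$. If $0<B_j<4$, then $\Pr(V'\ge1)\ge(\mathrm EV')^2/\mathrm EV'^2\ge B_j/20$. Since $V\ge V'$, this proves (7).

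Put $g_j=\mathrm E\min(X,y_j)=C_4h_j^2A_j$. Since $X\le4R^2\le C_4h_{j_*}^2$, we have $g_{j_*}=\mathrm EX$ and $A_{j_*}\le1$. Let $j_0$ be the least index such that $A_j<4$ for all $j_0\le j\le j_*$.

If $j_0=0$, then $g_{j_0}\le4C_4h_0^2$. Otherwise $A_{j_0-1}\ge4$, and (7) gives

$$g_{j_0}\le4C_4h_{j_0}^2\le320\,C_4h_{j_0-1}^2\tilde\pi_{j_0-1}.$$

For $j_0\le j<j_*$, the second part of (7) gives

$$g_{j+1}-g_j\le y_{j+1}\Pr(X\ge y_j)=4C_4h_j^2\frac{L_{j+1}}{L_j}B_j\le80\,C_4h_j^2\tilde\pi_j.$$

Summing yields $\mathrm EX\le C(h_0^2+\sum_jh_j^2\tilde\pi_j)$. Finally, average over $(t,t')$, which turns $\mathrm EX$ into $2\Delta^2(\mu)$. □

**Proof of Theorem 3.** Given a panel, its runs are independent. Suppose that $\mu$ is time-invariant or that the panel is strong. By Lemma 3 and Hoeffding's inequality, the majority vote is wrong with probability at most

$$e^{-r_j/8}\le\frac{\alpha}{4N_j(j+1)^2}.$$

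Under a time-invariant mean, a union bound gives error probability at most $(\alpha/4)\sum_{j\ge0}(j+1)^{-2}<\alpha/2$.

Now let $\Delta(\mu)\ge\rho$. If $N_j\pi_j\le\ln(4/\alpha)$ for every $j$, Lemmas 2 and 4 would give

$$\rho^2\le Ch_0^2\Big\{1+\ln(4/\alpha)\sum_{j\ge0}(j+1)^{-2}\Big\},$$

which is false when $c_4$ is small enough. Hence $N_j\pi_j>\ln(4/\alpha)$ for some $j$, and a strong panel is drawn with probability at least $1-\alpha/4$. The vote of the first such panel fails with probability at most $\alpha/4$. The total error is thus at most $\alpha$.

Since $r_j\le C(j+1)$, Lemma 3 and Assumption 4 bound the number of subjects by

$$C\sum_j4^j(j+1)^3h_j^{-2}Q(h_j)^{-1/2}\le Ch_0^{-2}Q(h_0)^{-1/2}\sum_{j\ge0}(j+1)^32^{-j\gamma/2}.$$

By (4), this is at most $C\rho^{-2}Q(\rho)^{-1/2}$. Theorem 1 supplies the matching lower bound. □

**Proof of Theorem 4.** *Lower bound.* Brownian scaling gives $q(u,v)\asymp v+u^{1/2}$, so $Q(\rho)\asymp\rho^{1/(2a)}$, with $1/(2a)<4$. Theorem 1 gives the first term.

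For the second term, define $\mathcal Mg(x)=\sup_{t\ge0}\mathrm Eg\{x+W(t)\}$ for $g\ge0$. This function is dominated almost everywhere by the Hardy–Littlewood maximal function of $g$, and the Hardy–Littlewood operator is bounded on $L_2$ [18, Chapters I and III]. Thus $\|\mathcal Mg\|_2\le\lambda_2\|g\|_2$ for an absolute constant, which we may take to be at least $2$.

Use the notation of (5). For a unit vector $w$ with nonnegative entries, let $g$ equal $w_J$ on the interior of each grid interval $J$ and vanish elsewhere. Then $\|g\|_2=v^{1/2}$.

Let $T_1\le\cdots\le T_F$ be the reading times of subject $i$, adding unused readings if necessary. Given $\mathcal F_{i-1}$ and everything observed before reading $j\ge2$, the time $T_j$ is known and $Z_i(T_j)-Z_i(T_{j-1})$ is $\mathcal N(0,T_j-T_{j-1})$. Also, $T_1$ is $\mathcal F_{i-1}$-measurable, and the densities of $Z(t)$ are uniformly bounded in $L_2$. Successive conditioning gives

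$$\mathrm E_0[g\{Z_i(T_j)\}\mid\mathcal F_{i-1}]\le\mathrm E_0[(\mathcal M^{j-1}g)\{Z_i(T_1)\}\mid\mathcal F_{i-1}]\le C\lambda_2^{j-1}v^{1/2}.$$

Every visit occurs at a reading, so $w^\top\mathbf n_i\le m\sum_jg\{Z_i(T_j)\}$. Summing over $j$ and maximizing over $w$ shows that (5) holds with $\beta=C\lambda_2^{2F}v$.

If $n\le\epsilon\lambda_2^{-F}\rho^{-2-1/(2b)}$, then $n\le\epsilon\rho^{-4}$, and Lemma 1 applies as in the proof of Theorem 2. This gives the second term. The larger of the two terms is at least half of their sum.

*Upper bound.* We replace the first-entry rule by a Gaussian analogue of Muller's walk on spheres [14]. For standard normal $\xi$,

$$\mathrm E|1+\theta\xi|^{1/2}=1-\theta^2/8+O(\theta^3)\qquad(\theta\downarrow0).$$

Fix $\theta>0$ for which this expectation is less than one, and call it $1/\lambda_1$. Enlarge $\lambda_2$ if necessary so that $\lambda_1\le\lambda_2$. Throughout Section 3.1, replace $Q$ by

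$$Q_F(h)=\min\{\lambda_1^{2F}h^{1/b},\ h^{1/(2a)}\}.$$

This function is nondecreasing. Uniformly in $F$, it satisfies

$$h^{1/b}\le Q_F(h)\le1,\qquad\lambda^{1/b}Q_F(h)\le Q_F(\lambda h)\le\lambda^{1/(2a)}Q_F(h)\quad(0<\lambda\le1). \tag{8}$$

Read a subject of type $k$ at the left endpoint of $I_k$, and take as its target the nearest of the centers of $J_k(z_1),\ldots,J_k(z_L)$. After a reading at distance $\delta$ from this target, wait $\theta^2\delta^2$ and read again. Abandon the subject if the next reading would fall outside $I_k$. If the $F$th reading lies in the target pad, measure the response and credit it to that probe.

We verify (6). Without abandonment, the successive distances satisfy $\delta_{j+1}=\delta_j|1+\theta\xi_j|$ with independent standard normal $\xi_j$. Hence $\mathrm E(\delta_j^{1/2}\mid\delta_0)=\lambda_1^{-j}\delta_0^{1/2}$.

Suppose that $\delta_0\le\epsilon Q_F(h)$. Two applications of Markov's inequality show that, with conditional probability at least $1/2$, both

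$$\delta_{F-1}\le16\lambda_1^{-2(F-1)}\delta_0\le16\lambda_1^2\epsilon h^{1/b}$$

and

$$\theta^2\sum_j\delta_j^2\le\theta^2\Big(\sum_j\delta_j^{1/2}\Big)^4\le C\delta_0^2\le C\epsilon^2h^{1/a}$$

hold. For a small fixed $\epsilon\le1$, these bounds are at most $\eta v/2$ and $\eta u$, respectively. The subject is then credited to its target.

The density of $Z(t)$ is bounded below on $[-1,2]$, uniformly in $t\in[0,1]$. So the first reading is within $\epsilon Q_F(h)$ of the center of $J_k(z_l)$ with probability at least $cQ_F(h)$. That center is then the target, provided that no other center is within $2\epsilon Q_F(h)$ of it.

The other centers are uniform on a lattice of spacing $v$. Each is that close with probability at most $4\epsilon Q_F(h)+v\le5Q_F(h)$. A union bound over the other probes and the $K$ types proves (6) with $c_2=1/(10K)$.

The proofs of Lemmas 3 and 4, and of the upper bound in Theorem 3, use only the following facts about the visit rule: it satisfies (6), and each subject is credited to at most one probe as a function of its path and the panel. The properties of $Q$ that they use are supplied by monotonicity and (8), since $1/b<4$. Therefore $C\rho^{-2}Q_F(\rho)^{-1/2}$ subjects suffice, uniformly in $F$. □

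**Proof of Proposition 1.** Let $q=q(|I|,v)$. The volume $S(I,v)$ depends only on $W$. By the hypothesis, Markov's inequality and continuity of $W$, a fixed $C$ can be chosen so that

$$E=\{cq\le S(I,v)\le Cq,\ \sup_{t\le1}|W(t)|_\infty\le C\}$$

has probability at least $c/2$.

The set $Z(I)$ meets a cube $J\subset[0,1]^p$ of side $v$ exactly when $Z^0\in J-W(I)$. The latter set has volume $S(I,v/2)\ge2^{-p}S(I,v)$. On $E$, it lies in a fixed compact set, where the density of $Z^0$ is bounded below. Conditioning on $W$ gives $\Pr[E\cap\{Z(I)\cap J\ne\emptyset\}]\ge c'q$, as required. □

**Proof of Theorem 5.** By self-similarity and stationarity of increments, $S(I,v)$ has the law of $u^{Hp}S_\epsilon$, where $u=|I|$, $\epsilon=vu^{-H}$ and $S_\epsilon=S([0,1],\epsilon)$. Put $f(\epsilon)=\epsilon^p$ for $\epsilon\ge1$. For $\epsilon<1$, put

$$f(\epsilon)=\begin{cases}1,&Hp<1,\\ 1/\ln(e/\epsilon),&p=2,\ H=1/2,\\ \epsilon^{p-1/H},&Hp>1.\end{cases}$$

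We show that

$$\mathrm ES_\epsilon\le Cf(\epsilon),\qquad\Pr\{S_\epsilon\ge cf(\epsilon)\}\ge1/2. \tag{9}$$

We have $(2\epsilon)^p\le S_\epsilon\le\{2\epsilon+2\sup_{t\le1}|W(t)|_\infty\}^p$, and the supremum has finite moments of all orders. This proves (9) for $\epsilon\ge1$, and its first part for $Hp<1$.

For $Hp>1$ and $\epsilon<1$, split $[0,1]$ into $\lceil\epsilon^{-1/H}\rceil$ equal intervals. By scaling and the case just treated, each contributes at most $C\epsilon^p$ to the mean volume. For planar Brownian motion, the mean area of the Euclidean $\epsilon$-sausage up to time one is asymptotic to $\pi/\ln(1/\epsilon)$ as $\epsilon\to0$ [17]. This completes the first part of (9).

For the second part with $\epsilon<1$, let

$$\ell(z)=\int_0^1\mathbf 1\{|W(t)-z|_\infty\le\epsilon\}\,dt,\qquad\mathcal E=\int_0^1\!\!\int_0^1\mathbf 1\{|W(t)-W(t')|_\infty\le2\epsilon\}\,dt\,dt'.$$

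Then $\int\ell=(2\epsilon)^p$ and $\int\ell^2\le(2\epsilon)^p\mathcal E$. Since $\ell$ vanishes outside a set of volume $S_\epsilon$, the Cauchy–Schwarz inequality gives $S_\epsilon\ge(2\epsilon)^p/\mathcal E$. Bounding the Gaussian density of the increments,

$$\mathrm E\,\mathcal E\le C\int_0^1\min(1,\epsilon^pt^{-Hp})\,dt\le C\epsilon^p/f(\epsilon).$$

Markov's inequality now proves (9).

Thus $q(u,v)\asymp u^{Hp}f(vu^{-H})$, and Proposition 1 gives Assumption 5. Setting $u=v=\rho^{1/s}$ gives $Q(\rho)\asymp\rho^{\kappa/s}$ when $Hp\ne1$, and $Q(\rho)\asymp\rho^{1/s}/\ln(e/\rho)$ in the planar Brownian case. Assumptions 3 and 4 hold because $0<\kappa<4s$. The result follows from Theorem 3. □
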